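# Strategy-proof Choice of Social Acts with Infinitely Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, up to tie-breaking, the unanimous and strategy-proof social choice functions over acts on an arbitrary probability space of states. There are finitely many outcomes, at least three, and beliefs range over positive densities with respect to a common measure. Every such rule divides the states into fixed cells, one for each pair of agents. The two agents share their cell by choosing events from menus and by agreeing to bets conditional on a fixed σ-algebra. Each agent's favorite outcome is selected in the states she receives. This extends the theorem of Bahel and Sprumont (2020) beyond finite state spaces, where their list of rules is incomplete. We also characterize, up to tie-breaking, the truthful deterministic mechanisms that divide an entire cake between two agents with positive densities. Obvious strategy-proofness and unanimity continue to imply dictatorship.

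**Keywords:** social acts; subjective expected utility; strategy-proofness; infinite state spaces; cake cutting

**JEL Classification:** D71; D81; D82

## 1 Introduction

A social act specifies a collective outcome for each state of nature. Bahel and Sprumont (2020) ask how society can choose an act when the agents maximize subjective expected utility and both their tastes and their beliefs are private. With finitely many states, the unanimous and strategy-proof social choice functions (SCFs) are the locally bilateral top selections. These rules assign states to agents. Each piece of the state space is assigned in a fixed way, or divided between two agents by the choice of one of them, or divided according to a single bet that needs the consent of both. Panda and Pramanik (2026) deduce from this classification that the only unanimous SCFs with an obviously strategy-proof implementation, in the sense of Li (2017), are dictatorships.

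Both results assume a finite state space. This excludes every problem in which the uncertainty concerns a continuous variable, such as a price or a temperature. It also excludes nonatomic beliefs, which are central to the theory of Savage (1954). The finite theorem cannot simply be applied to finer and finer partitions: when beliefs are constant on the pieces of a partition, the selected act need not be.

In this paper, we classify the unanimous and strategy-proof SCFs on an arbitrary probability space, up to the way ties are broken. The set of outcomes is finite with at least three elements, and beliefs have positive densities with respect to a common measure. We assume no continuity or measurability of the SCF. The bilateral structure survives, but new rules appear. Two agents may accept or reject a separate bet for each value of a continuous signal, and no countable combination of the finite building blocks does this. Our main result shows that menus and such conditional bets are the only possibilities. The theorem of Panda and Pramanik then extends to the same setting.

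Our paper also contributes to the literature on truthful allocation without money. Amanatidis et al. (2017) prove that every truthful mechanism allocating finitely many items completely between two additive agents is a picking-exchange mechanism; its exchange part goes back to Pápai (2007). We borrow their terminology and their idea of control over a set. Their proof starts from single items and minimal exchanges, neither of which need exist here. For a divisible cake, Maya and Nisan (2012) characterize non-wasteful two-agent mechanisms for piecewise uniform valuations, and Brânzei and Miltersen (2015) prove a dictatorship theorem for query protocols. Bu, Song and Tao (2023) show that truthfulness is incompatible with proportionality. To our knowledge, Theorem 2 below is the first description of all truthful direct mechanisms that divide an entire cake between two agents with general positive densities. Our proofs do not use the finite classifications.

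Section 2 presents the model and the rules. Section 3 recalls obvious strategy-proofness. Section 4 states and proves the results, and Section 5 concludes.

## 2 The Model

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. The set of outcomes $X$ is finite, with $|X|\ge3$. States form a probability space $(\Omega,\Sigma,\mu)$, and an act is a measurable map $f:\Omega\to X$.

We identify events, acts and functions that agree almost everywhere. Bounds of functions, and unions and intersections of arbitrary families of events, are essential ones. We write $A_m\to A$ if $\mu(A_m\triangle A)\to0$, and $r(A)=\int_A r\,d\mu$ for integrable $r$.

A *valuation* is an injective map $v_i:X\to\mathbb R$, and its maximizer $\tau(v_i)$ is its *top*. A *belief* is an element of
$$\mathcal P=\{p\in L^\infty(\mu):\inf p>0\},$$
which carries the supremum norm. Remark 1 covers all positive integrable densities. It is convenient not to normalize valuations or beliefs. The type $\theta_i=(v_i,p_i)$ evaluates $f$ by $E_{\theta_i}(f)=\int p_i\,(v_i\circ f)\,d\mu$.

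**Definition 1.** An SCF $\varphi$ maps profiles of types to acts. It is *strategy-proof* if $E_{\theta_i}(\varphi(\theta))\ge E_{\theta_i}(\varphi(\theta_i',\theta_{-i}))$ for all $i,\theta,\theta_i'$. It is *unanimous* if it selects the constant act $x$ whenever all tops equal $x$. It is *dictatorial* if, for some $i$, it always selects the constant act $\tau(v_i)$.

We next describe how two agents share an event.

**Definition 2.** A *picking-exchange scheme* for agents $i,j$ on an event $\Omega'$ consists of:

1. a partition of $\Omega'$ into possibly empty events $C_i,C_j,E_i,E_j$;
2. for $k\in\{i,j\}$, a nonempty *menu* $\mathcal M_k$ of subevents of $C_k$, on which every belief attains a maximum;
3. a σ-algebra $\mathcal G$ of subevents of $E_i\cup E_j$, each non-null member of which meets both $E_i$ and $E_j$ in non-null events.

Agent $i$'s *conditional gain* is $g_i=\mathbb E_\mu[p_i(1_{E_j}-1_{E_i})\mid\mathcal G]$, and $g_j$ is defined symmetrically. A division $(A_i,A_j)$ of $\Omega'$ *conforms* to the scheme at $(p_i,p_j)$ if

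- $A_k\cap C_k$ maximizes $p_k$ over $\mathcal M_k$, for $k\in\{i,j\}$; and
- $A_i\cap(E_i\cup E_j)=E_i\triangle G$ for some $G\in\mathcal G$, called the *trade*, with
$$\{g_i>0,\ g_j>0\}\subseteq G\subseteq\{g_i\ge0,\ g_j\ge0\}.$$

Thus $E_i$ and $E_j$ are endowments. They are swapped where both agents, given the information $\mathcal G$, consider the other's endowment more likely than their own.

**Definition 3.** An SCF $\varphi$ is a *conditionally bilateral top selection* if there are a partition of $\Omega$ into possibly empty cells $\Omega_{ij}$, one for each unordered pair of agents, and a scheme for $i,j$ on each $\Omega_{ij}$, with the following property. At every profile $(v,p)$, each cell has a conforming division such that $\varphi(v,p)$ equals $\tau(v_k)$ on the states given to $k$, for every $k$. The SCF is *canonical* if each agent's choice from a menu depends only on her own belief and every trade equals $\{g_i>0,g_j>0\}$.

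When $\Omega$ is finite, the menus give the constant and bilaterally dictatorial rules of Bahel and Sprumont, and the atoms of $\mathcal G$ give their bilaterally consensual rules. In general $\mathcal G$ need not have atoms.

**Example.** Let $\Omega=[0,2)$ with the uniform measure, $E_1=[0,1)$ and $E_2=[1,2)$. For each $t\in[0,1)$, swap the states $t$ and $t+1$ if $p_1(t+1)>p_1(t)$ and $p_2(t)>p_2(t+1)$. On every non-null event, the resulting division depends on both beliefs and takes infinitely many values. It is therefore not constant, bilaterally dictatorial or bilaterally consensual on any such event.

## 3 Obvious Strategy-Proofness

We use mechanisms as in Panda and Pramanik (2026). A mechanism is a rooted tree whose leaves are labeled by acts. At each internal node one agent moves, and the outgoing edges partition those of her types that are consistent with her earlier moves. Every profile reaches a leaf in finitely many steps, so the mechanism implements an SCF $\varphi$.

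**Definition 4.** The mechanism is *obviously strategy-proof* (OSP) if $E_{\theta_i}(\varphi(\theta))\ge E_{\theta_i}(\varphi(\theta'))$ whenever the paths of $\theta$ and $\theta'$ separate at a node of agent $i$. An SCF is *OSP implementable* if such a mechanism implements it.

Taking $\theta'_{-i}=\theta_{-i}$ shows that such an SCF is strategy-proof.

## 4 The Main Result

With nonatomic beliefs, indifference between distinct acts is unavoidable. We begin with two lemmas that deal with ties. A profile is *regular* for a map if the map is constant on a neighborhood of it.

**Lemma 1.** *If $\varphi$ is strategy-proof, every profile $\theta$ is a limit of regular profiles at which $\varphi$ selects $\varphi(\theta)$.*

*Proof.* Let $f=\varphi(\theta)$. For small $\varepsilon>0$ put $v_i'=v_i-\varepsilon v_i^2$ and $p_i'=p_i/(1-2\varepsilon\,v_i\circ f)$. For each outcome $x$,
$$p_i'\,(v_i'(x)-v_i'\circ f)=p_i\,(v_i(x)-v_i\circ f)-\varepsilon p_i'\,(v_i(x)-v_i\circ f)^2.\tag{1}$$
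The last term is bounded away from zero on $\{f\ne x\}$. Hence an act $g\neq f$ that is weakly worse than $f$ for $\theta_i$ is strictly worse for every type in a fixed neighborhood of $(v_i',p_i')$. Move the agents to such types one at a time. By strategy-proofness the act remains $f$. ∎

For an event $A$ and $p_0\in\mathcal P$, let
$$P(A,p_0)=\{p\in\mathcal P:\ \inf_A p/p_0>\sup_{A^c}p/p_0\},$$
with $P(A,p_0)=\mathcal P$ if $A$ or $A^c$ is null. This is an open convex cone with $p_0$ in its closure.

**Lemma 2.** *Let $\mathcal F$ be a nonempty family of events and $h(r)=\sup_{A\in\mathcal F}r(A)$.*

*(a) If $A$ maximizes $p_0$ over $\mathcal F$, it uniquely maximizes every $p\in P(A,p_0)$.*

*(b) If $h$ is affine near $r$, there is an event $A$ such that $h(r')=r'(A)$ near $r$ and every maximizing sequence for $r$ converges to $A$.*

*Proof.* (a) For some $\lambda>0$, the function $p-\lambda p_0$ is positive on $A$ and negative elsewhere, so $A$ is its unique maximizer among all events.

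(b) Let $(A_m)$ be a maximizing sequence and $k=\kappa(1_{A_m}-1_{A_l})$, with $\kappa>0$ small. Then
$$2h(r)=h(r+k)+h(r-k)\ge r(A_m)+r(A_l)+\kappa\mu(A_m\triangle A_l).$$
So the sequence converges to an event $A$. The function $h(r')-r'(A)$ is nonnegative, affine near $r$, and zero at $r$. It therefore vanishes near $r$, and this determines $A$. ∎

The statements for minimizers follow by taking complements. We now state the main result.

**Theorem 1.** *Every unanimous and strategy-proof SCF is a conditionally bilateral top selection. It coincides with a canonical one at all profiles whose beliefs lie in an open dense subset of $\mathcal P^n$. Conversely, every canonical conditionally bilateral top selection is unanimous and strategy-proof.*

The proof rests on a result about cake cutting. A *division mechanism* takes beliefs $(p,q)\in\mathcal P^2$ and gives an event $A(p,q)$ to agent 1 and its complement to agent 2. It is *truthful* if $p(A(p,q))\ge p(A(p',q))$ and $q(A(p,q))\le q(A(p,q'))$ for all $p,p',q,q'$.

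**Theorem 2.** *For every truthful division mechanism there is a picking-exchange scheme on $\Omega$ to which it conforms at every profile. At regular profiles, the choices from the menus are unique maximizers and the trade is $\{g_1>0,g_2>0\}$.*

We prove both theorems through a sequence of claims.

### 4.1 Dividing the states between two agents

Fix a truthful division mechanism. For bounded $r\ge0$ define
$$U(r,q)=\sup_p r(A(p,q)),\qquad V(p,r)=\inf_q r(A(p,q)),$$
$$W(r)=\inf_qU(r,q)=\sup_pV(p,r).$$
All these functions are nondecreasing in $r$ and 1-Lipschitz for the $L^1$ norm. The two expressions for $W$ both equal $r(A(r,r))$ when $r\in\mathcal P$, and agree elsewhere by continuity.

The first claim adapts the envelope reasoning that Hagerty and Rogerson (1987) use for bilateral trade.

**Claim 1.** *If $p,q\in\mathcal P$ and $r=(p+q)/2$, then $U(r,q)+V(p,r)=W(r)+r(A(p,q))$.*

*Proof.* Put $r_s=sp+(1-s)q$. Fix $0\le t<t'\le\frac12$ and let
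$$\Delta_s=1_{A(r_s,r_t)}-1_{A(r_s,r_{t'})},\qquad d(s)=U(r_s,r_t)-U(r_s,r_{t'})=\int r_s\Delta_s\,d\mu.$$
The function $d$ is Lipschitz, with $d'(s)=\int(p-q)\Delta_s\,d\mu$ almost everywhere. Agent 2's truthfulness gives $\int r_t\Delta_s\,d\mu\le0\le\int r_{t'}\Delta_s\,d\mu$, that is,
$$(s-t')d'(s)\le d(s)\le(s-t)d'(s).$$
So for $s>t'$ the ratio $d(s)/(s-t)$ is nondecreasing and $d(s)/(s-t')$ is nonincreasing. Hence
$$d(1)\frac{1/2-t'}{1-t'}\le d(1/2)\le d(1)\frac{1/2-t}{1-t},$$
and in particular $d(1)\ge0$. The number $\int r\Delta_1\,d\mu$ obeys the same bounds, because $s\mapsto\int r_s\Delta_1\,d\mu$ is affine, nonpositive at $t$, nonnegative at $t'$, and equal to $d(1)$ at 1. Thus
$$\Big|d(1/2)-\int r\Delta_1\,d\mu\Big|\le2(t'-t)\,d(1).$$
Sum over a partition of $[0,\frac12]$. The quantities $d(1/2)$, $\Delta_1$ and $d(1)$ telescope. As the mesh tends to zero we obtain $U(r,q)-W(r)=r(A(p,q))-V(p,r)$. ∎

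To a profile $(p_0,q_0)$ we attach the event $B=A(p_0,q_0)$ and the cones $P=P(B,p_0)$ and $Q=P(B^c,q_0)$. By Lemma 2(a), $A=B$ on $P\times Q$. We also attach the functions
$$\Phi(r)=\inf_{q\in Q}U(r,q),\qquad\Psi(r)=\sup_{p\in P}V(p,r).$$
Every $r\in\mathcal P$ is the midpoint of some $(p,q)\in P\times Q$: take $p=(2-\varepsilon)r$ on $B$ and $p=\varepsilon r$ elsewhere.

The key observation is that $\Phi$ is convex, although it is defined as an infimum.

**Claim 2.** *On $\mathcal P$, the function $\Phi$ is convex, $\Psi$ is concave, and $\Phi(r)+\Psi(r)=W(r)+r(B)$. If $r$ is the midpoint of $(p,q)\in P\times Q$, then for all $r'\in\mathcal P$,*
$$\Phi(r')\ge r'(A(r,q)),\qquad\Psi(r')\le r'(A(p,r)),\tag{2}$$
*with equality at $r'=r$.*

*Proof.* Let $p\in P$ and $q,q'\in Q$. The function $t\mapsto U(p+tq,q)-U(p+tq,q')$ vanishes at 0. Its derivative is almost everywhere
$$q(A(p+tq,q))-q(A(p+tq,q'))\le0.$$
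Hence $\Phi=U(\cdot,q)$ on the open set $P+q/2$. These sets cover $\mathcal P$, so $\Phi$ is locally convex and therefore convex. The first inequality in (2) holds near $r$ with equality at $r$, and so it holds everywhere by convexity. The argument for $\Psi$ is symmetric. The identity is now Claim 1. ∎

Say that agent 1 *controls* $T$ if $W(1_T)=\mu(T)$, and that agent 2 controls $T$ if $W(1_T)=0$. Control passes to subevents. Let $Z_i$ be the union of the events controlled by $i$. Then $Z_1$ and $Z_2$ are disjoint. With $B'$ running over the range of $A$, put
$$\alpha(r)=\sup_{B'}r(B'\cap Z_1),\qquad\beta(r)=\inf_{B'}r(B'\cap Z_2).$$

**Claim 3.** *We have $Z_1\cup Z_2=\Omega$ and $W=\alpha+\beta$. For every profile, the function*
$$\chi(r)=\Phi(r)-\alpha(r)=r(B)+\beta(r)-\Psi(r)\tag{3}$$
*depends only on the restriction of $r$ to $(Z_1\setminus B)\cup(Z_2\cap B)$.*

*Proof.* Let $C=A(r,q)$ be an event as in (2), and let $T=C\setminus B$. For small $\varepsilon$, the belief $q_\varepsilon=1_T+\varepsilon1_{B^c}+\varepsilon^2$ lies in $Q$. Therefore
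$$W(q_\varepsilon)=U(q_\varepsilon,q_\varepsilon)\ge\Phi(q_\varepsilon)\ge q_\varepsilon(C)\ge\mu(T).$$
So agent 1 controls $T$, and $C\subseteq B\cup Z_1$. By (2), $\Phi(r')$ is the maximum of $r'(C)$ over all such $C$. Hence $W(r')\le\Phi(r')\le r'(B\cup Z_1)$. It follows that agent 2 controls $(B\cup Z_1)^c$. Moreover, $\Phi$ does not depend on the values of its argument on that event.

Symmetrically, every event $A(p,r)$ in (2) contains $B\setminus Z_2$. So agent 1 controls $B\setminus Z_2$, and $\Psi(r')-r'(B)$ does not depend on the values of $r'$ there. In particular $Z_1\cup Z_2=\Omega$.

Agent 1 thus controls $B'\cap Z_1$ for every $B'$ in the range. Against any $q$, she can obtain an event that covers all but an arbitrarily small part of $B'\cap Z_1$. The part of that event in $Z_2$ is worth at least $\beta(r)$. This gives $U(r,q)\ge\alpha(r)+\beta(r)$. Likewise $V(p,r)\le\alpha(r)+\beta(r)$, so $W=\alpha+\beta$.

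Claim 2 now gives (3). The first expression for $\chi$ is independent of $r$ on $Z_2\setminus B$, and the second is independent of $r$ on $Z_1\cap B$. ∎

**Claim 4.** *There are partitions $Z_i=C_i\cup E_i$ and menus $\mathcal M_i$ on $C_i$ such that agent $i$ controls $E_i$, and her share of $C_i$ always maximizes her belief over $\mathcal M_i$.*

*Proof.* By symmetry, take $i=1$. On $P$ we have $\Phi(r)=r(B)$, and hence $\alpha(r)=\Psi(r)-\beta(r)$. With $r|_{Z_2}$ fixed, the right side is concave. The left side is convex and depends only on $r|_{Z_1}$. So $\alpha$ is locally affine on $P$. By Lemma 2(b) there is an event $a\subseteq Z_1$ with $\alpha(r)=r(a)$ on $P$, and $\alpha(r)\ge r(a)$ everywhere. Since $1_B$ is in the closure of $P$, we have $a\supseteq B\cap Z_1$.

Given any $r\in\mathcal P$, choose $M$ so large that $r+M1_B\in P$. By Claim 3,
$$\chi(r+M1_{B\cap Z_2})=\chi(r+M1_B)=(r+M)(B\cap Z_2)-r(a\setminus B).$$
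Therefore
$$\Phi(r+M1_{B\cap Z_2})=\alpha(r)-r(a\setminus B)+(r+M)(B\cap Z_2),$$
and the same $M$ works for all nearby $r$. Now take $r$ in the cone $P'$ of another profile, on which $\alpha(r)=r(a')$. Raise $r$ slightly on $a\setminus(B\cup a')$. Unless this event is null, the right side falls, although $\Phi$ is nondecreasing. Hence $a\setminus B\subseteq a'$.

Let $E_1$ be the intersection of the events $a$ over all profiles, and let $C_1=Z_1\setminus E_1$. We have shown that $B\cap C_1=a\setminus E_1$. Let $\mathcal M_1$ consist of these events. Since $p_0(a)=\alpha(p_0)\ge p_0(a')$, the event $B\cap C_1$ maximizes $p_0$ over $\mathcal M_1$. Finally, $W(r)\ge\alpha(r)\ge r(E_1)$, so agent 1 controls $E_1$. ∎

Let $D=E_1\cup E_2$, and call $G(p,q)=D\cap(A(p,q)\triangle E_1)$ the trade at $(p,q)$. For $G\subseteq D$ write
$$G^i=G\cap E_i,\qquad r[G]=r(G^2)-r(G^1).$$
If $D$ is null there is nothing more to prove, so assume it is not.

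**Claim 5.** *There is a truthful mechanism $A^*$ on $D$ whose trades satisfy $p[G]\ge0\ge q[G]$. Every $G(p_0,q_0)$ is the trade of $A^*$ at regular profiles arbitrarily near $(p_0|_D,q_0|_D)$.*

*Proof.* Call a belief of agent $i$ *decisive* if it has a unique maximizer in $\mathcal M_i$. Members of $P$ and $Q$ are decisive, by Lemma 2(b).

Suppose $q$ is decisive, so that agent 1 cannot affect the division of $C_2$. Let $p_\varepsilon$ be $p$ multiplied by $\varepsilon$ on $C_1$. It has the same maximizers in $\mathcal M_1$ as $p$. Truthfulness at $p$ and at $p_\varepsilon$ gives, for every $p'$,
$$p[G(p,q)]\ge p[G(p_\varepsilon,q)]\ge p[G(p',q)]-\varepsilon p(C_1).$$
Thus $G(p,q)$ maximizes $p[\cdot]$ among the trades $G(\cdot,q)$. The maximum is nonnegative because agent 1 controls $E_1$. The symmetric statements hold for agent 2 when $p$ is decisive.

Define $A^*$ by extending beliefs on $D$ with fixed decisive beliefs outside $D$, applying $A$, and intersecting with $D$. This mechanism is truthful and satisfies the inequalities. Take $(p_1,q_1)\in P\times Q$ near $(p_0,q_0)$. Apply Lemma 2(a) on $D$, first to agent 1 and then to agent 2. It shows that $A^*=B\cap D$ on $P(B\cap D,p_1|_D)\times P(D\setminus B,q_1|_D)$. ∎

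It suffices to describe $A^*$. In the next two claims we therefore assume that $A=A^*$ and $\Omega=D$. Then $W(r)=\alpha(r)=r(E_1)$, $\beta=0$ and $Z_i=E_i$. Let $\mathcal G$ be the closure in measure of the set of trades, and let $D^0$ be the union of all trades.

**Claim 6.** *$\mathcal G$ is a σ-algebra on $D^0$, and each of its non-null members meets both endowments.*

*Proof.* *Step 1: availability.* Each trade $H$ has a constant $K\ge1$ with the following properties.

- If $\inf_{H^1}q>K\sup_{H^2}q$, then $H=G(p,q)$ for some $p$.
- If $\inf_{H^2}p>K\sup_{H^1}p$, then $H=G(p,q)$ for some $q$.

In these cases we say that $q$, respectively $p$, *favors* $H$. Every belief favors a null trade.

To see this, take a profile with trade $H$. By (3), $\chi(r)=r(B)-\Psi(r)$ depends only on $r|_H$, and it vanishes on $Q$. If $K$ is large and $q$ favors $H$, every belief near $q$ agrees on $H$ with a member of $Q$. So $\Psi(r)=r(B)$ near $q$. Applying (2) at $r=q$ gives a belief $p$ with $A(p,q)=B$. The second property is symmetric.

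*Step 2: each side of a trade determines the other.* For a trade $H$ with constant $K$, and every $G\in\mathcal G$,
$$\mu(H^1\setminus G)\le2K\mu(H^2\setminus G),\qquad\mu(H^2\setminus G)\le2K\mu(H^1\setminus G).\tag{4}$$
We may assume that $G$ is a trade. Put
$$T=H^1\setminus G,\qquad p=2K1_{H^2}+1_T+\varepsilon,\qquad q=1_T+\varepsilon1_{E_1}+\varepsilon^2,$$
and let $J=G(p,q)$. For small $\varepsilon$, $p$ favors $H$ and $q$ favors $G$. The inequality $q[J]\le q[H]$ gives $\mu(T\setminus J)=O(\varepsilon)$. The inequality $p[J]\ge p[G]$ then gives
$$2K\mu(H^2)-\mu(T)\ge2K\mu(H^2\cap G)-O(\varepsilon).$$
This proves the first inequality in (4), and the second is symmetric.

*Step 3: unions.* Let $G,H$ be trades and $L=G\cup H$. Put
$$p=1_{G^2\cup(E_1\setminus L)}+\varepsilon1_{E_2}+\varepsilon^2,\qquad q=1_{H^1\cup(E_2\setminus L)}+\varepsilon1_{E_1}+\varepsilon^2,$$
and let $J=G(p,q)$. Again $p$ favors $H$ and $q$ favors $G$. From $p[J]\ge p[G]$ and $q[J]\le q[H]$, the events $G^2\setminus J$, $H^1\setminus J$ and $J\setminus L$ have measure $O(\varepsilon)$. By (4), $J\to L$. Hence $\mathcal G$ is closed under countable unions and contains $D^0$.

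*Step 4: complements.* Fix $r\in\mathcal P$. Let $p$ equal $\varepsilon r$ on $E_1$ and $(2-\varepsilon)r$ on $E_2$, and let $q=2r-p$. As $\varepsilon\to0$, both beliefs eventually favor each given trade. Since trades approximate $D^0$, truthfulness gives $G(p,q)\to D^0$. In the limit, Claim 1 becomes $\sup_{J\in\mathcal G}r[J]+\inf_{J\in\mathcal G}r[J]=r[D^0]$. Equivalently,
$$\sup_{J\in\mathcal G}r[D^0\setminus J]=\sup_{J\in\mathcal G}r[J].\tag{5}$$
By continuity, (5) holds for all bounded $r\ge0$.

Fix a trade $H$. Put $S=E_1\cup H^2$ and $r=1_{E_1}+(4K+1)1_{H^2}$. If $|k|\le\frac12 1_S$, then (4) shows that $H$ maximizes $(r+k)[\cdot]$ over $\mathcal G$. By (5), there are $J_m\in\mathcal G$ with $r[D^0\setminus J_m]\to r[H]$, and $(r+k)[D^0\setminus J_m]\le(r+k)[H]$ for all such $k$. Maximizing over $k$ gives
$$\tfrac12\,\mu\big(S\cap((D^0\setminus J_m)\triangle H)\big)\le r[H]-r[D^0\setminus J_m]\to0.$$
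So $\mu(J_m\cap H)\to0$, and the events $J_m\cup H\in\mathcal G$ cover $D^0\cap E_1$ in the limit. By (4) they cover every trade in the limit, and hence $D^0$. Therefore $J_m\to D^0\setminus H$, and $\mathcal G$ is closed under complements.

Finally, if $G\in\mathcal G$ misses one endowment, (4) shows that $D^0\setminus G$ contains every trade. So $G$ is null. ∎

**Claim 7.** *At every regular profile, $G(p,q)=\{g_1>0,g_2>0\}$.*

*Proof.* First take any profile, and write $G=G(p,q)$. Let $H\in\mathcal G$ with $H\subseteq G$, and choose trades $H_m\to H$. For a suitable sequence $\varepsilon_m\to0$, the belief
$$q_m=1_{G^1\cup H_m^1}+1_{E_2\setminus(G\cup H_m)}+\varepsilon_m$$
favors $H_m$. Let $J_m=G(p,q_m)$. From $q_m[J_m]\le q_m[G]$ we get $\mu(G^1\setminus J_m)+\mu(J_m^2\setminus G)\to0$. Hence
$$p[H]=\lim p[H_m]\le\limsup p[J_m]\le p[G].$$
As $H$ is arbitrary, $g_1\ge0$ on $G$. Symmetrically, $g_2\ge0$ on $G$.

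Now let the profile be regular. By Claim 6, $\mathbb E_\mu[1_{E_i}\mid\mathcal G]>0$ for both $i$. Lowering $p$ slightly on $E_2$ and $q$ slightly on $E_1$ leaves the trade unchanged. So $G$ is contained in $H=\{g_1>0,g_2>0\}$.

Choose trades $H_m\to H$, and beliefs $p_m=1_{H_m^2}+1_{E_1\setminus H_m}+\varepsilon_m$ that favor them, with $\varepsilon_m\to0$. Let $J_m=G(p_m,q)$. Outside $H_m$, the conditional gain of $p_m$ is at most $\varepsilon_m-\mathbb E_\mu[1_{E_1}\mid\mathcal G]$. By the first paragraph, $\mu(J_m\setminus H)\to0$. Also $q[J_m]\le q[H_m]$, which says that $g_2(J_m)\ge g_2(H_m)$. Since $g_2>0$ on $H$, we get $J_m\to H$. Thus $p[G]\ge\lim p[J_m]=p[H]$. Since $g_1>0$ on $H$, it follows that $G=H$. ∎

*Proof of Theorem 2.* Move $E_i\setminus D^0$, which is never traded, into $C_i$ and into every member of $\mathcal M_i$. Claims 4 and 6 then give a scheme. Claims 4, 5 and 7 give conformity at every profile, since conditional gains are continuous in beliefs. At a regular profile, the menu choices are unique by Lemma 2(b). Both gains are positive on the trade, by the perturbation used in Claim 7. ∎

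### 4.2 Only tops are selected

Let $\varphi$ be unanimous and strategy-proof. We show by induction on $n$ that it selects only tops. For one agent this is unanimity. If agent $i$ copies the type of another agent, the resulting SCF for $n-1$ agents is unanimous and strategy-proof. So we may assume:

$(\ast)$ Each agent can always obtain an act that uses only the other agents' tops.

The conclusion resembles the random dictatorship theorem of Hylland (1980), but here the agents assign different probabilities to the same event. To compare their evaluations, we differentiate with respect to beliefs.

**An auxiliary rule.** Fix a finite-dimensional subspace $L\subseteq L^\infty$ that contains the constants, a basis of $L$, and an open cube $O\subseteq L^n$ whose closure lies in $\mathcal P^n$. Let $[p]_m$ be $p\in O$ with its coordinates rounded down to multiples of $2^{-m}$. Fix a free ultrafilter on the positive integers. For a valuation profile $v$ and an outcome $x$, consider the step function sending $p$ to the functional
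$$h\mapsto h(\{\varphi(v,[p]_m)=x\}),\qquad h\in L.$$
Let $F_x(v)\in L^\infty(O;L^*)$ be the weak* limit of these step functions along the ultrafilter. Rounding removes any need for $\varphi$ to be measurable.

We extend $F$ to limits of valuations. A *report of level 0* is a valuation. For $k=1,2$, a *report of level $k$* is a sequence of reports of level $k-1$ that have a common top and whose valuations converge in $\mathbb R^X$. Its top is the common top, and its valuation is the limit, which need not be injective. Lower levels are identified with constant sequences. At a profile of sequences, $F$ is the weak* limit along the ultrafilter of its values at the $m$th terms. Every $u\in\mathbb R^X$, with any of its maximizers as top, is the valuation of some report.

The $F_x$ are positive functionals whose sum is $\mu$, viewed as the functional $h\mapsto h(\Omega)$. If all tops are $x$, then $F_x=\mu$. Write $u\cdot F=\sum_xu(x)F_x$.

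Fix an agent $i$ and the reports of the others. Suppose her report $\rho$ has valuation $u$, and let $\rho'$ be any report. For a shift $h$ of her belief with dyadic coordinates, strategy-proofness passes to the limits and gives
$$\langle p_i+h,\ u\cdot F(\rho)(p+h)\rangle\ge\langle p_i+h,\ u\cdot F(\rho')(p)\rangle\tag{6}$$
for almost all $p$ with $p,p+h\in O$. With $h=0$, this shows that $U_i(u)=\langle p_i,u\cdot F(\rho)\rangle$ depends on $\rho$ only through $u$, and that no report gives a higher value. Call a report *$u$-optimal* if it attains $U_i(u)$ almost everywhere. We use three facts.

- **(F1)** Every $u$-optimal report satisfies $u\cdot F=\nabla_{p_i}U_i(u)$ as distributions. In particular, all $u$-optimal reports give the same $u\cdot F$.
- **(F2)** Suppose one report is $u_l$-optimal for every $l$, and $u$ is a constant plus $\sum_l\lambda_lu_l$ with all $\lambda_l>0$. Then every report with valuation $u$ is $u_l$-optimal for every $l$.
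- **(F3)** $U_i(u)\ge p_i(\Omega)\min_{k\ne i}u(\tau_k)$, where $\tau_k$ is agent $k$'s top.

For (F1), inequality (6) gives $U_i(u)(p+h)-U_i(u)(p)\ge\langle h,u\cdot F(p)\rangle$. Divide by the length of $h$ and let $h\to0$ along each basis direction, with both signs. Fact (F2) follows by adding the inequalities $\langle p_i,u_l\cdot F\rangle\le U_i(u_l)$. Fact (F3) follows from $(\ast)$.

**Claim 8.** *If all tops belong to $\{a,b\}$, then $F_x=0$ for $x\notin\{a,b\}$.*

*Proof.* Let $S$ and $T$ be the agents with tops $a$ and $b$. We may assume both groups are nonempty. Fix a third outcome $c$. In Steps 1 and 2, the letters $a,b,c$ also denote the classes $\{a\}$, $\{b\}$ and $X\setminus\{a,b\}$. Their indicators are $e_a,e_b,e_c$, and $F_c$ is the sum of $F$ over the third class.

Let $(x,y,z)$ be any ordering of $(a,b,c)$. For $t>0$, let $xy(t)$ be a level-1 report with top $x$ and valuation $(1+t)e_x+e_y$. Let $xy(0)$ be the sequence $(xy(1/m))_m$.

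*Step 1.* Suppose each $i\in S$ reports $xy(t_i)$ and each $i\in T$ reports $yx(t_i)$. We show that at all $t\in\{0,1\}^n$ other than $(1,\dots,1)$, we have $F_z=0$, and $F_x$ has a common value $M^{xy}$.

Let $m_i=\langle p_i,F_{\tau_i}\rangle$ and $b_i=\langle p_i,F_z\rangle$. Up to a constant, agent $i$'s payoff is $t_im_i-b_i$. With the other reports fixed and $0<s'<s$,
$$s'\,(m_i(s)-m_i(s'))\le b_i(s)-b_i(s')\le s\,(m_i(s)-m_i(s')).\tag{7}$$
So $m_i$ and $b_i$ are nondecreasing in $t_i$. By (F3), $b_i(s')\le s'm_i(s')\to0$ as $s'\to0$. Integrating (7) over $O$ gives
$$\int b_i(s)\le s\Big(\int m_i(s)-\lim_{s'\downarrow0}\int m_i(s')\Big)=o(s).$$

All the $b_i$ lie within constant factors of $\langle1,F_z\rangle$. Consider $t\in\{\eta,1\}^n$ with some coordinate equal to $\eta$. Raise the other coordinates to 1, one at a time. Monotonicity and the last estimate show that $F_z(t)=o(\eta)$ in $L^1(O)$.

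Take two such vectors $t$ that differ only in coordinate $i$. By the left inequality in (7), their values of $m_i$ have the same limit as $\eta\to0$. By (F1), both satisfy
$$F_{\tau_i}-F_z/t_i=\nabla_{p_i}(m_i-b_i/t_i).$$
So their values of $F_{\tau_i}$ have the same limit too. Step 1 follows, because the cube $\{0,1\}^n$ stays connected when a vertex is removed.

*Step 2.* For given reports of $T$, let $F^+$ and $F^-$ be the values of $F$ when all of $S$ report $xy(0)$ and $yx(0)$, respectively. These two reports have the same valuation. Applying (F1) to one agent at a time gives $F_z^+=F_z^-$.

Let some $k\in T$ make a report with valuation $e_y+se_z$, where $s\in\mathbb R$. Her payoffs $U_k^+$ and $U_k^-$ are convex in $s$. At every $s$ they have the common subgradient $\langle p_k,F_z^\pm\rangle$. Integrating against nonnegative test functions, we see that $U_k^+-U_k^-$ is independent of $s$. By (F1), its gradient in $p_k$ is $F_y^+-F_y^-=-(F_x^+-F_x^-)$. So this difference is the same for all these reports of $k$.

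Up to an additive constant, $yx(1)$ corresponds to $s=-1$ and $zy(0)$ to $s=1$. When all of $T$ report $yx(1)$, Step 1 and unanimity give $F_x^+-F_x^-=M^{xy}$. Moving the members of $T$ one at a time, we conclude that $F_x\ge M^{xy}$ when $S$ reports $xy(0)$ and $T$ reports $zy(0)$.

Exchanging the roles of the two groups gives $F_z\ge\mu-M^{yz}$ at the same profile. Hence at that profile
$$0\le F_y\le M^{yz}-M^{xy}.$$
The right sides sum to zero over the three cyclic shifts of $(x,y,z)$, so $F_y=0$. In particular, $F_c=0$ when $S$ reports $ac(0)$ and $T$ reports $bc(0)$.

*Step 3.* At this last profile, the report of $i\in S$ is $(-1_b)$-optimal, because its valuation is $1-1_b$. It is also $(-1_w)$-optimal for each outcome $w\notin\{a,b\}$, because $F_w=0$. Every injective valuation with top $a$ is a constant plus a positive combination of the functions $-1_w$, $w\ne a$. By (F2), agent $i$ may switch to any such valuation and $F$ remains supported on $\{a,b\}$. The same argument applies to members of $T$.

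Switching all agents in turn proves the claim at level 0. The other levels follow by taking limits. ∎

**Claim 9.** *There are $M_1,\dots,M_n$ with sum $\mu$ such that $F_x=\sum_{i:\tau_i=x}M_i$ at every profile of reports.*

*Proof.* Suppose first that $S$ has top $a$ and $N\setminus S$ has top $b$. By Claim 8, two valuations of agent $i$ with the same top give the same $\langle p_i,F_a\rangle$. By (F1) they give the same $F_a$. So $F_a$ depends only on $S,a,b$, at every level.

Give all members of $S$ the valuation $-1_b$. By (F1), changing their top from $a$ to another outcome different from $b$ leaves $F_b$ unchanged. The same holds for the other group. Since $|X|\ge3$, such changes connect all ordered pairs of distinct outcomes. Hence $F_a=M_S$ depends only on $S$, and $M_S+M_{N\setminus S}=\mu$.

Next let three groups $S_a,S_b,S_c$ that partition $N$ report $ab(0)$, $bc(0)$ and $ca(0)$. Switching $S_a$ to $ba(0)$ leaves the weight of the class $c$ unchanged and produces a profile with two tops. That weight is therefore $M_{S_c}$. The other two classes are treated in the same way, so $M_{S_a}+M_{S_b}+M_{S_c}=\mu$. Thus $S\mapsto M_S$ is additive. Put $M_i=M_{\{i\}}$.

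For the general case, number the outcomes and use induction on the sum of the numbers of the agents' tops. It suffices to consider a level-0 profile with three distinct tops $y<b<a$. Let $i$ have top $a$, let $k$ have top $b$, and let $\widehat F$ be the asserted value of $F$.

For $z\neq a$, agent $i$ has a report with valuation $-1_z$ and top in $\{y,b\}\setminus\{z\}$. By induction it gives $F_z=\widehat F_z$. So, by (F1), as long as the other agents keep their tops,
$$\text{a report of } i \text{ is } (-1_z)\text{-optimal if and only if } F_z=\widehat F_z.\tag{8}$$

Let $\rho$ have top $a$ and valuation $1_{\{a,b\}}$. By induction, a report of $i$ with top $b$ gives $F_z=\widehat F_z$ for all $z\notin\{a,b\}$. By (8) and (F2), so does $\rho$.

Keep $\rho$ fixed, and let $k$ report the valuation $-1_a$ with top $b$. By (F1), $F_a$ is the same as if her top were $y$. By induction it equals $\widehat F_a$, so $F=\widehat F$. Her actual report can differ from this outcome only by shifting weight between $a$ and $b$, and she prefers $b$. It is therefore $(-1_a)$-optimal too, and also gives $F=\widehat F$.

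Thus, against the actual reports of the others, $\rho$ is $(-1_z)$-optimal for all $z\neq a$. By (F2), so is the actual report of $i$. Now (8) gives $F=\widehat F$. ∎

We return to $\varphi$. At a regular profile $(v,p)$, choose $L$ to contain the beliefs, and choose $O$ around $p$ so small that $\varphi(v,\cdot)$ is constant near its closure. Claim 9 shows that $\varphi(v,p)$ uses only tops. By Lemma 1 this holds at every profile, which completes the induction on $n$.

Fix two valuations with distinct tops $a$ and $b$. Let $s_i(p)$ be the event on which $a$ is selected when $i$ reports the first valuation, everyone else reports the second, and beliefs are $p$. Strategy-proofness gives
$$\text{a truthful belief } p_k \text{ maximizes } p_k(s_k) \text{ and minimizes } p_k(s_i) \text{ for each } i\ne k.\tag{9}$$
By Lemma 2(a), every $p$ is a limit of profiles that are regular for $s_i$ and have the value $s_i(p)$. So the set $\mathcal O$ of belief profiles that are regular for all the $s_i$ is open and dense.

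**Claim 10.** *For $p\in\mathcal O$, the events $s_i(p)$ partition $\Omega$. For every $(v,p)$, there are $p'\in\mathcal O$ arbitrarily near $p$ such that $\varphi(v,p)=\tau(v_i)$ on $s_i(p')$ for all $i$.*

*Proof.* Let $p\in\mathcal O$ and $h\in L^\infty$. Apply Claim 9 with $h,p_1,\dots,p_n\in L$ and a small cube around $p$. Then $\langle h,M_i\rangle=h(s_i(p))$. As $h$ is arbitrary, the $s_i(p)$ partition $\Omega$. If $(v,p)$ is also regular for $\varphi$, the same argument identifies $\varphi(v,p)$. Lemma 1 and the density of $\mathcal O$ give the general statement. ∎

### 4.3 Each state belongs to a pair

At $p\in\mathcal O$, we say that $i$ *owns* the states in $s_i(p)$. We will repeatedly use the following observation. Given a finite list of beliefs for each agent, an arbitrarily small perturbation of the lists puts their whole product in $\mathcal O$. This holds because a finite intersection of open dense sets is dense. The perturbation leaves $s$ unchanged at the profiles that were already in $\mathcal O$. We refer to this step as *perturbing*.

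**Claim 11.** *Let $p,p'\in\mathcal O$ differ only in agent $k$'s belief, and let $i,j,k$ be distinct. Then $s_i(p)\cap s_j(p')$ is null.*

*Proof.* Put $A=s_i(p)$ and $B=s_j(p')$. Let $r$ equal $\varepsilon p_k'$ on $A$ and $p_k'$ elsewhere, with $\varepsilon<1$ so small that $r\in P(A^c,p_k)$. After perturbing, $(r,p_{-k})\in\mathcal O$, and $s_i(r,p_{-k})=A$ by Lemma 2(a). So $C=s_j(r,p_{-k})$ is disjoint from $A$. By (9), up to errors that vanish with the perturbation,
$$p_k'(B)\le p_k'(C)=r(C)\le r(B)=p_k'(B)-(1-\varepsilon)\,p_k'(A\cap B).$$
Hence $A\cap B$ is null. ∎

**Claim 12.** *Consider four profiles in $\mathcal O$ obtained by combining two beliefs of $j$ with two beliefs of $k$. If $i\notin\{j,k\}$, the set of states that $i$ owns at exactly one of them is null.*

*Proof.* Denote the beliefs of $j$ by $p,p'$ and those of $k$ by $q,q'$. Suppose $i$ owns a non-null event $T$ only at $(p,q)$. By Claim 11, $j$ owns $T$ at $(p',q)$ and $k$ owns it at $(p,q')$. At $(p',q')$, each state of $T$ is owned by $j$ or $k$. By symmetry, and after shrinking $T$, assume that $j$ owns it there.

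Let $G$ be the set of states whose membership in $s_k$ at $(p,q')$ differs from their membership at each of the other three profiles. Put $G^-=G\cap s_k(p,q')$ and $G^+=G\setminus G^-$. Then $T\subseteq G^-$. Let $q''$ be $q$ multiplied on $G^+$ by a constant so small that
$$\inf_{G^-}q''/q'>\sup_{G^+}q''/q'.$$
Perturb so that $(p,q'')$ and $(p',q'')$ also lie in $\mathcal O$.

By (9), Theorem 2 applies to $s_k$ as a mechanism for $k$ and $j$. At regular profiles, the division of each menu region depends on one belief only, and a state is traded exactly when both gains are positive. Hence $G\in\mathcal G$, and on $G$ agent $j$ has positive gain at $p$ but not at $p'$, while $k$ has positive gain at $q'$. Also, $G^+$ is the part of $G$ in $k$'s endowment. By the choice of $q''$, agent $k$ has positive gain on $G$ at $q''$ as well.

It follows that $k$ owns $G^-$ at $(p,q'')$ and $G^+$ at $(p',q'')$. By Claim 11, $s_i(p,q'')$ is disjoint from all of $G$. The event $s_i(p,q)$ is disjoint from $G^+$, which $k$ owns at $(p,q)$.

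Let $r$ equal $q$ on $G^+$ and $q''$ elsewhere. Then (9) at $q''$ gives $r(s_i(p,q''))\le r(s_i(p,q))$. But $r$ differs from $q$ only by the perturbation. By regularity and Lemma 2(b), $s_i(p,q)$ is the unique minimizer of $r$ among the events $s_i(p,\cdot)$. So $s_i(p,q'')=s_i(p,q)\supseteq T$, a contradiction. ∎

Let $R_i$ be the union of the events $s_i(p)$ over $p\in\mathcal O$, and put $\Omega_{ij}=R_i\cap R_j$.

**Claim 13.** *The events $\Omega_{ij}$ are disjoint. On $\mathcal O$, the division of $\Omega_{ij}$ between $i$ and $j$ depends only on the restrictions of $p_i$ and $p_j$ to $\Omega_{ij}$.*

*Proof.* If three of the $R_i$ had a non-null intersection, some non-null event would have three different owners at three profiles. Perturb so that the finite grid generated by these profiles lies in $\mathcal O$. We show that almost every state has at most two owners on such a grid.

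Fix a state outside the null sets of Claims 11 and 12, and suppose its owner is not constant. Then the owner differs at two grid points $x,x'$ that differ in a single coordinate $k$. By Claim 11 we may take the owners to be some $i$ at $x$ and $k$ at $x'$.

- Change the belief of a third agent $j$ at both points. By Claim 11, the new owners lie in $\{i,j\}$ and $\{k,j\}$, respectively. Claim 12 forces the first to be $i$, and Claim 11 then forces the second to be $k$.
- Change the belief of $i$ at both points. The second owner lies in $\{i,k\}$ by Claim 11. So does the first, by Claim 12.

To reach an arbitrary grid point, first move the agents other than $i,k$, which preserves both owners. Then move $k$, which leaves the owner in $\{i,k\}$. Finally move $i$. If the owner was $k$, use Claim 11. If it was $i$, use the second item above. In both cases the owner remains in $\{i,k\}$. This proves disjointness. By Claim 11, only moves of $i$ and $j$ can affect the division of $\Omega_{ij}$.

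Now let $p,p'\in\mathcal O$ have $p_i=p_i'$ and $p_j=p_j'$ on $\Omega_{ij}$, and perturb the grid they generate. The events $s_j(p)$ and $s_j(p_i',p_{-i})$ agree outside $\Omega_{ij}$. Let $r$ equal $p_i'$ on $\Omega_{ij}$ and $p_i$ elsewhere. By (9), $r(s_j(p_i',p_{-i}))\le r(s_j(p))$. Since $r$ is close to $p_i$, regularity at $p$ makes these two events equal.

In the same way, replacing $p_j'$ by $p_j$ at $p'$ leaves the division unchanged. The two resulting profiles have the same beliefs for $i$ and $j$, so they divide $\Omega_{ij}$ in the same way. ∎

*Proof of Theorem 1.* Fix $p^0\in\mathcal O$ and a non-null cell $\Omega_{ij}$. Given two beliefs on this cell, form a profile $\tilde p$ by substituting them for $p_i^0$ and $p_j^0$ on the cell. The event $s_i(\tilde p)$ equals $s_i(\hat p)$ for profiles $\hat p\in\mathcal O$ arbitrarily near $\tilde p$. By Claim 13 and regularity at $p^0$, it agrees with $s_i(p^0)$ outside the cell. Hence, by (9), $s_i(\tilde p)\cap\Omega_{ij}$ is a truthful division mechanism on $\Omega_{ij}$. Theorem 2 provides a scheme for it.

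Suppose the two substituted beliefs are the restrictions of $p_i$ and $p_j$ for some $p\in\mathcal O$. Then Claim 13 and regularity at $p$ show that this mechanism returns $s_i(p)\cap\Omega_{ij}$. So on $\mathcal O$ the division of every cell conforms to its scheme, with unique menu choices and with trade $\{g_i>0,g_j>0\}$.

States outside all cells have a constant owner. Add them to any cell of that owner, placing them in her menu region and in every event of her menu. By Claim 10, $\varphi$ coincides with a canonical rule whenever $p\in\mathcal O$.

For an arbitrary $(v,p)$, take $p^m\to p$ in $\mathcal O$ as in Claim 10. If $i$ and $j$ have different tops, the division of $\Omega_{ij}$ at $p^m$ is determined by $\varphi(v,p)$ and does not depend on $m$. It conforms at each $p^m$, and hence at $p$. If their tops coincide, every conforming division yields the required act on the cell. Thus $\varphi$ is a conditionally bilateral top selection.

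Conversely, a canonical rule is clearly unanimous. Let $A_j$ be the event it assigns to $j$. Agent $i$ affects $A_j$ only within $\Omega_{ij}$. Her true belief maximizes her share of that cell, and so minimizes $p_i(A_j)$. Her payoff from any report is at most
$$v_i(\tau_i)\,p_i(\Omega)-\sum_{j\ne i}\big(v_i(\tau_i)-v_i(\tau_j)\big)\,p_i(A_j),$$
where $\tau_i$ is her true top. Truthful reporting both maximizes this bound and attains it. ∎

**Remark 1.** Suppose beliefs range over all positive integrable densities, with Definition 2 read accordingly. Then every unanimous and strategy-proof SCF is still a conditionally bilateral top selection, and the converse holds with the same proof.

Indeed, apply Theorem 1 to the restriction of the SCF to $\mathcal P$, and close the menus in measure. Take any profile, with selected act $f$. By (1), every act $g$ available to agent $i$ is worse than $f$ for $(v_i',p_i')$ by at least a positive constant times $p_i(\{g\ne f\})$. Replacing $p_i'$ by a member of $\mathcal P$ close to it in $L^1$ therefore changes the act only on an arbitrarily small event.

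Doing this for each agent in turn gives profiles with the same tops and with beliefs in $\mathcal P$. Their beliefs converge in $L^1$ to the given ones, and their acts converge in measure to $f$. On cells whose agents have different tops, conformity passes to the limit. Since the tops can be chosen freely, this also shows that every belief attains a maximum on every menu. Cells with equal tops are handled as before.

**Corollary.** *An SCF is unanimous and OSP implementable if and only if it is dictatorial.*

*Proof.* A dictatorship is unanimous, and asking the dictator for her top is an OSP mechanism. Conversely, let $\varphi$ be unanimous and OSP implementable. Suppose that at some $p\in\mathcal O$ two agents, say 1 and 2, own non-null events. We use the two-profile argument of Panda and Pramanik (2026), holding beliefs and the other agents' types fixed.

Let agents 1 and 2 have tops $(a,b)$ at $\theta$ and $(c,a)$ at $\theta'$. At $\theta$, agent 1 values $a$ at 1, $c$ close to 1 and $b$ at 0. At $\theta'$, agent 2 values $a$ at 1, $b$ close to 1 and $c$ at 0. Then $\theta_1$ strictly prefers $\varphi(\theta')$ to $\varphi(\theta)$, and $\theta_2'$ strictly prefers $\varphi(\theta)$ to $\varphi(\theta')$. The two paths separate at a node of agent 1 or agent 2, and either case violates Definition 4.

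So at each $p\in\mathcal O$ a single agent owns $\Omega$. By (9), no change of one belief within $\mathcal O$ can change this agent. Perturbing the grid generated by two profiles shows that she is the same throughout $\mathcal O$. By Claim 10 she is a dictator. ∎

## 5 Conclusion

With finitely many outcomes, at least three, and beliefs given by positive densities, unanimity and strategy-proofness force a bilateral structure on any state space. Almost every state can go to at most two agents, who share their states through menus and conditional bets. The conditioning σ-algebra is the new ingredient: it turns a finite list of bets into a possibly continuous family. Obvious strategy-proofness rules out all of these rules except dictatorships.

We have exhibited one strategy-proof way to break ties for every scheme, but have not classified all of them. Beliefs that disagree about null events, and beliefs that are only finitely additive, also remain outside our analysis.
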